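# A sharp threshold for uncoordinated stepsizes in a simultaneous iterative method for split equality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simultaneous method of Che and Li for the split equality problem $x\in F(U)$, $y\in F(T)$, $Ax=By$ gives both variables the same stepsize. We ask how far the ratio of two separate stepsizes may oscillate. For nonzero bounded linear operators between real Hilbert spaces, we identify the threshold $\kappa(A,B)\in[1,\infty]$. Let the stepsizes be bounded away from zero, with ratio in $[\ell,L]$. If $L/\ell<\kappa(A,B)$, all sufficiently small stepsizes give weak convergence for every solvable problem with quasi-nonexpansive mappings satisfying the usual demiclosedness condition. If $L/\ell>\kappa(A,B)$, arbitrarily small periodic stepsizes can give exponential divergence, even for linear firmly nonexpansive mappings. The borderline case is not decided in general. When $A$ or $B$ is not bounded below, the threshold is $((1+\sin\theta)/(1-\sin\theta))^2$, where $\theta$ is the minimal angle between their ranges. We also characterize the pairs with threshold $1$ or $\infty$, give a sharp angle bound for self-adaptive stepsizes, and find an exact criterion when the ratio is unrestricted and the stepsizes have given upper bounds below $\|A\|^{-2}$ and $\|B\|^{-2}$.

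**MSC:** 47H09; 47H05; 47J25; 93D30

**Keywords:** split equality problem; simultaneous iterative method; uncoordinated stepsizes; strictly pseudononspreading mapping; weak convergence

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be nonzero bounded linear operators. Given $U:H_1\to H_1$ and $T:H_2\to H_2$ with fixed point sets $F(U)$ and $F(T)$, the split equality problem asks for

$$x\in F(U),\ y\in F(T)\quad\text{with}\quad Ax=By.\tag{1.1}$$

We write $\Gamma$ for its solution set. The problem goes back to Moudafi [1] and extends the split feasibility problem of Censor and Elfving [2]. It models two agents who have private constraints and interact only through the residual $Ax-By$.

Moudafi and Al-Shemas [3] proposed a simultaneous method whose stepsize depends on $\|A\|$ and $\|B\|$. Following an idea of López *et al.* [4], Che and Li [5] removed this dependence; see also Zhao [6]. With $r_k=Ax_k-By_k$, they proved weak convergence for mappings built from two finite families of strictly pseudononspreading mappings, using the common stepsize

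$$\varepsilon<\gamma_k<(1-\sigma)\min\left\{\frac{\|r_k\|^2}{\|A^*r_k\|^2},\frac{\|r_k\|^2}{\|B^*r_k\|^2}\right\}.\tag{1.2}$$

Each quotient in (1.2) is known to one agent, and the main estimate of [5] has one term for each agent. Moreover, Algorithm 4.3 of [5] is printed with a second stepsize $\beta_k$, on which no condition is imposed. This raises a question: *must the agents use the same stepsize, and if not, how much disagreement does a given pair $(A,B)$ tolerate?* We study the following scheme.

**Algorithm 1.1** Let $x_0\in H_1$, $y_0\in H_2$ and $\{a_k\}\subset[a,b]\subset(0,1)$. Take stepsizes $\gamma_k,\beta_k\ge\varepsilon$ for some $\varepsilon>0$, and compute

$$\begin{cases}u_k=x_k-\gamma_kA^*r_k, & x_{k+1}=a_kx_k+(1-a_k)Uu_k,\\ v_k=y_k+\beta_kB^*r_k, & y_{k+1}=a_ky_k+(1-a_k)Tv_k.\end{cases}\tag{1.3}$$

We measure disagreement by $L/\ell$, where

$$0<\ell\le\beta_k/\gamma_k\le L\quad\text{for all }k.\tag{1.4}$$

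A constant ratio can be absorbed by rescaling the norm of $H_2$. The variable metric theory of Combettes and Vũ [7], which also underlies recent work such as [8], allows this rescaling to have summable variation, but then the ratio converges. Fixed unequal stepsizes have been studied for other methods in [9, 10]. The theory of asynchronous iterations allows persistent disagreement under a contraction condition in a weighted maximum norm [11, 12]. To our knowledge, the threshold for (1.3) has not been determined.

Theorem 3.1 finds this threshold for small stepsizes, for every pair $(A,B)$. It is the same for every class of mappings between the linear firmly nonexpansive ones and the demiclosed quasi-nonexpansive ones, including the class of [5]. Theorem 3.2 treats self-adaptive stepsizes, Theorem 3.3 evaluates the threshold, and Theorem 3.4 drops (1.4). We borrow two ideas from control theory: Lyapunov functions that are maxima of quadratic forms [13, 14], and small-gain conditions [15].

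**Remark 1.1** Unlike [5], we do not stop when $r_k=0$, since $x_k$ and $y_k$ need not be fixed points then.

## 2 Preliminaries

A mapping $U$ on a real Hilbert space is *quasi-nonexpansive* if $F(U)\neq\emptyset$ and $\|Ux-p\|\le\|x-p\|$ for all $x$ and all $p\in F(U)$. It is *firmly nonexpansive* if $\|Ux-Uy\|^2\le\langle Ux-Uy,x-y\rangle$ for all $x,y$. For $\rho\in[0,1)$, it is *$\rho$-strictly pseudononspreading* if

$$\|Ux-Uy\|^2\le\|x-y\|^2+\rho\|(x-Ux)-(y-Uy)\|^2+2\langle x-Ux,y-Uy\rangle$$

for all $x,y$. We say that $I-U$ is *demiclosed at the origin* if $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$ imply $Ux=x$.

**Definition 2.1** The pair $(U,T)$ is *admissible* if both mappings are quasi-nonexpansive, $I-U$ and $I-T$ are demiclosed at the origin, and $\Gamma\neq\emptyset$. We say that Algorithm 1.1 *converges* if $z_k=(x_k,y_k)$ converges weakly to a point of $\Gamma$, $r_k\to0$, and $z_{k+1}-z_k\to0$.

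**Remark 2.1** The $T$-mappings of [5] are compositions of mappings $\lambda_iT_i+(1-\lambda_i)I$, where the $T_i$ are $\rho_i$-strictly pseudononspreading with a common fixed point and $0<\lambda_i<1-\rho_i$. They are quasi-nonexpansive [5, Lemma 2.2]. Thus everywhere defined pairs satisfying the hypotheses of [5, Theorem 3.1] are admissible.

Every firmly nonexpansive $U$ is such a $T$-mapping. Indeed, put $D=\frac43(I-U)$ and $T_1=I-D$. Then $\langle x-y,Dx-Dy\rangle\ge\frac34\|Dx-Dy\|^2$, so

$$\|T_1x-T_1y\|^2\le\|x-y\|^2-\tfrac12\|Dx-Dy\|^2\le\|x-y\|^2+2\langle Dx,Dy\rangle,$$

and $U=\frac34T_1+\frac14I$. Pairs of linear firmly nonexpansive mappings are admissible, because they are weakly continuous and $0\in\Gamma$.

For $z=(x,y)$ and $t>0$, put $r=Ax-By$, $\xi=\|Ax\|^2-\|By\|^2$, and

$$q_t(z)=\langle By-tAx,Ax-By\rangle=\frac{1-t}{2}\,\xi-\frac{1+t}{2}\|r\|^2.\tag{2.1}$$

Let $S_{\gamma,\beta}z=(u,v)=(x-\gamma A^*r,\ y+\beta B^*r)$. As in [5], expansion gives

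$$\begin{aligned}\|u\|^2&=\|x\|^2-\gamma(\xi+\|r\|^2)+\gamma^2\|A^*r\|^2,\\ \|v\|^2&=\|y\|^2+\beta(\xi-\|r\|^2)+\beta^2\|B^*r\|^2.\end{aligned}\tag{2.2}$$

Hence, for $c>0$,

$$c\|u\|^2+\|v\|^2=c\|x\|^2+\|y\|^2+2\beta q_{c\gamma/\beta}(z)+c\gamma^2\|A^*r\|^2+\beta^2\|B^*r\|^2.\tag{2.3}$$

Note that $q_t(z)>0$ forces $Ax\ne0$ and $By\neq0$.

**Definition 2.2** Let $I_t=\{\|x\|/\|y\|:q_t(x,y)>0\}$. The *tolerance* of $(A,B)$ is

$$\kappa(A,B)=\inf\{t/s:\ 0<s<1<t,\ I_s\cap I_t\neq\emptyset\},\qquad\inf\emptyset=\infty.$$

Exchanging the variables shows that $\kappa(A,B)=\kappa(B,A)$. The *minimal angle* $\theta\in[0,\pi/2]$ between the ranges is defined by

$$\cos\theta=\sup\{\langle Ax,By\rangle:\|Ax\|=\|By\|=1\}.$$

We need the S-lemma in the following form.

**Lemma 2.1** ([16, 17]) *Let $f,g$ be quadratic forms on a real vector space that are never both positive. If $g$ takes a positive value, then $f+\lambda g\le0$ for some $\lambda\ge0$.*

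No restriction on the dimension is needed. Dines' theorem that the range of $(f,g)$ is a convex cone involves only two vectors at a time, and one separates this cone from the open positive quadrant.

**Lemma 2.2**

(a) *Each $I_t$ is an interval, possibly empty, and $I_1=\emptyset$. The set $\{q_t>0\}$ increases as $t$ moves away from $1$ in either direction.*

(b) *Let $s<1<t$ and $t/s<\kappa(A,B)$, with $I_s$ and $I_t$ nonempty. Then there are $\rho>0$ and $\lambda,\lambda'\ge0$ such that, for all $z$,*

$$q_t(z)\le\lambda(\rho^2\|y\|^2-\|x\|^2),\qquad q_s(z)\le\lambda'(\|x\|^2-\rho^2\|y\|^2).$$

(c) *We have $|\xi|\sin\theta\le\|r\|^2$. Moreover, $I_t\neq\emptyset$ if $2\sqrt t<(1+t)\cos\theta$.*

*Proof* (a) Suppose $q_t(z),q_t(z')>0$. After replacing $z'$ by $-z'$ if necessary, the associated symmetric bilinear form is nonnegative at $(z,z')$. Then $q_t>0$ on the segment $[z,z']$, so $I_t$ is an interval. The rest follows from $q_1=-\|r\|^2$ and, for $s<1<t$,

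$$q_t>0\iff-\xi>\frac{t+1}{t-1}\|r\|^2,\qquad q_s>0\iff\xi>\frac{1+s}{1-s}\|r\|^2.\tag{2.4}$$

(b) The intervals $I_t$ and $I_s$ are disjoint. We claim that $I_t$ lies to the left. If $q_\tau(x,y)>0$ and $p=\|By\|/\|Ax\|$, then

$$q_{1/\tau}(p^2x,y)=(p^2/\tau)\,q_\tau(x,y)>0.$$

By (2.4), $p>1$ if $\tau>1$, and $p<1$ if $\tau<1$. If $st\le1$, each point of $I_t$ is therefore smaller than some point of $I_{1/t}\subset I_s$. If $st\ge1$, each point of $I_s$ is larger than some point of $I_{1/s}\subset I_t$. This proves the claim.

Now put $\rho=\sup I_t\le\inf I_s$, and apply Lemma 2.1 with $g=\pm(\|x\|^2-\rho^2\|y\|^2)$.

(c) The Cauchy–Schwarz inequality in $\mathbb R^2$ gives

$$|\xi|\sin\theta+2\|Ax\|\|By\|\cos\theta\le\|Ax\|^2+\|By\|^2,$$

which implies the first assertion. For the second, note that if $\|Ax\|=\|By\|=1$, then

$$q_t(x,\sqrt t\,y)=q_{1/t}(tx,\sqrt t\,y)=(1+t)\sqrt t\,\langle Ax,By\rangle-2t.\tag{2.5}$$

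□

In Algorithm 1.1, write $w_k=(u_k,v_k)$ and $\hat z_k=(Uu_k,Tv_k)$. For an admissible pair and $z^*=(x^*,y^*)\in\Gamma$, we have $w_k-z^*=S_{\gamma_k,\beta_k}(z_k-z^*)$ and

$$\|x_{k+1}-x^*\|^2\le a_k\|x_k-x^*\|^2+(1-a_k)\|u_k-x^*\|^2-a_k(1-a_k)\|Uu_k-x_k\|^2.\tag{2.6}$$

The same inequality holds for the second variable. The next lemma adapts Opial's argument [18].

**Lemma 2.3** *Let $(U,T)$ be admissible. Let $V$ be the maximum of finitely many forms $W_j(z)=\alpha_j\|x\|^2+\alpha_j'\|y\|^2$ with positive coefficients. Algorithm 1.1 converges under either of the following conditions.*

(a) *The sequences $r_k$, $w_k-z_k$ and $\hat z_k-z_k$ tend to $0$, and $V(z_k-z^*)$ converges for each $z^*\in\Gamma$.*

(b) *There is $\eta>0$ such that, for all $k$ and all $z^*\in\Gamma$,*

$$V(w_k-z^*)\le V(z_k-z^*)-\eta(\|r_k\|^2+\|w_k-z_k\|^2).$$

*Proof* Let $m>0$ be the smallest coefficient. Under (b), applying (2.6) to each $W_j$ gives

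$$V(z_{k+1}-z^*)\le V(z_k-z^*)-(1-b)\eta(\|r_k\|^2+\|w_k-z_k\|^2)-a(1-b)m\|\hat z_k-z_k\|^2.$$

Thus (b) implies (a).

Under (a), $\{z_k\}$ is bounded and $z_{k+1}-z_k\to0$. By demiclosedness and $r_k\to0$, all weak cluster points lie in $\Gamma$. Let $z',z''$ be two of them, and put $\phi(z^*)=\lim V(z_k-z^*)$. Along a subsequence converging weakly to $z'$,

$$W_j(z_k-z'')=W_j(z_k-z')+W_j(z'-z'')+o(1).$$

Hence $\phi(z'')\ge\phi(z')+m\|z'-z''\|^2$. Exchanging the two points gives $z'=z''$. □

Our main tool for divergence is that fixed firmly nonexpansive mappings can rotate the two variables independently, almost without loss of norm.

Let $E_i\subset H_i$ be finite-dimensional subspaces, and let $\Pi$ be the orthogonal projection onto $E=E_1\times E_2$. Let $J_i$ be skew-adjoint on $E_i$, with $e^{2\pi J_i}=I$. By a *rotation* we mean an operator $(e^{\varphi J_1},e^{\psi J_2})$ on $E$, with $\varphi,\psi\in\mathbb R$.

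**Lemma 2.4** *Suppose that, for some rotations $R_i$ and positive numbers $\delta_i,\delta_i'$, the operator*

$$R_n\Pi S_{\delta_n,\delta_n'}\cdots R_1\Pi S_{\delta_1,\delta_1'}$$

*on $E$ has spectral radius greater than $1$. Let $a\in(0,1)$ and $\ell>0$. Then there are linear firmly nonexpansive $U,T$ with the following property. For every small $\varepsilon>0$, some periodic sequence of the stepsize pairs $(\delta_i,\delta_i')/(1-a)$ and $(\varepsilon,\ell\varepsilon)$, with $a_k\equiv a$ and a suitable $z_0$, makes $\|z_k\|$ grow exponentially.*

*Proof* We use repeatedly the continuity of the spectral radius in finite dimension. Put $J=(J_1,\sqrt2J_2)$. By Kronecker's theorem, $\{e^{\tau J}:\tau>0\}$ is dense in the rotations. We may therefore assume that $R_i=e^{\tau_iJ}$ with $\tau_i>0$.

For $\omega>0$, define

$$(U,T)=\Bigl(I-\frac{\omega}{1-a}J\Bigr)^{-1}\Pi.$$

Skew-adjointness gives $\langle Ux,x\rangle=\|Ux\|^2$, and likewise for $T$. So both mappings are firmly nonexpansive. One iteration acts on $E$ as

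$$N_\omega(\gamma,\beta)=aI+(1-a)\Bigl(I-\frac{\omega}{1-a}J\Bigr)^{-1}\Pi S_{\gamma,\beta}.$$

Since $N_\omega(0,0)=I+\omega J+O(\omega^2)$, letting $\omega\to0$ gives

$$N_\omega(\gamma,\beta)\to\Pi S_{(1-a)\gamma,(1-a)\beta},\qquad N_\omega(0,0)^{\lfloor\tau_i/\omega\rfloor}\to R_i.$$

Form a period by taking, for $i=1,\dots,n$, one step with $(\delta_i,\delta_i')/(1-a)$ followed by $\lfloor\tau_i/\omega\rfloor$ steps with $(0,0)$. Fix $\omega$ so small that the product over this period has spectral radius greater than $1$. This remains true when $(0,0)$ is replaced by $(\varepsilon,\ell\varepsilon)$ with $\varepsilon$ small.

Take $z_0\ne0$ in the real invariant subspace associated with an eigenvalue of modulus greater than $1$. Then $\|z_k\|$ grows exponentially along multiples of the period. The individual steps are uniformly bounded operators, so it does so along all $k$. □

## 3 Main results

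**Theorem 3.1** *Let $A,B$ be nonzero bounded linear operators, and let $0<\ell\le L$.*

(i) *If $L/\ell<\kappa(A,B)$, there is $h=h(A,B,\ell,L)>0$ such that Algorithm 1.1 converges for every admissible pair whenever (1.4) holds and $\gamma_k,\beta_k\le h$.*

(ii) *If $L/\ell>\kappa(A,B)$, then for every $h>0$ and $a\in(0,1)$ there are linear firmly nonexpansive $U,T$, periodic stepsizes in $(0,h]$ satisfying (1.4), and a starting point such that, with $a_k\equiv a$, $\|z_k\|$ grows exponentially.*

*Proof* (i) Choose $\omega>1$ with $\omega^3L/\ell<\kappa(A,B)$. Put $c_j=\ell\omega^j$, and let $m\ge0$ be the first index with $c_m\ge L$. Define

$$t_0=1,\quad t_j=\frac{\omega c_j}{\ell}\ \ (1\le j\le m),\qquad s_m=1,\quad s_j=\frac{c_j}{\omega L}\ \ (0\le j<m).$$

For $1\le j\le m$ we have $s_{j-1}<1<t_j$ and $t_j/s_{j-1}=\omega^3L/\ell$.

Let $j_1$ be the least index with $I_{s_j}=\emptyset$, and let $j_0$ be the largest index $j\le j_1$ with $I_{t_j}=\emptyset$. For $j_0<j\le j_1$, Lemma 2.2(b) applies to $(s_{j-1},t_j)$ and provides a number $\rho_j>0$. Set

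$$d_{j_0}=1,\qquad d_j=d_{j-1}\frac{c_{j-1}\rho_j^2+1}{c_j\rho_j^2+1},$$

$$W_j(z)=d_j(c_j\|x\|^2+\|y\|^2),\qquad V=\max_{j_0\le j\le j_1}W_j.$$

The $d_j$ are positive and strictly decreasing, and

$$W_{j-1}-W_j=(d_{j-1}-d_j)\rho_j^{-2}(\rho_j^2\|y\|^2-\|x\|^2).$$

By Lemma 2.2(b), $q_{t_j}$ is bounded above by a nonnegative multiple of $W_{j-1}-W_j$, and $q_{s_{j-1}}$ by a nonnegative multiple of $W_j-W_{j-1}$. At the two ends, $q_{t_{j_0}}\le0$ and $q_{s_{j_1}}\le0$. Hence there is $\Lambda>0$ with

$$\max\{q_{t_j},q_{s_j}\}\le\Lambda(V-W_j),\qquad j_0\le j\le j_1.\tag{3.1}$$

Now let $\ell\le\beta/\gamma\le L$, fix such a $j$, and put $t=c_j\gamma/\beta$. If $t>1$, then $j\ge1$ and $t\le t_j/\omega$. If $t<1$, then $j<m$ and $t\ge\omega s_j$. In all cases, $t$ is a convex combination of $1$ and one of $t_j,s_j$, in which $1$ has weight at least $\nu=(1-1/\omega)\ell/L$. Since $q_t$ is affine in $t$ and $q_1=-\|r\|^2$, (3.1) yields

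$$q_t\le\Lambda(V-W_j)-\nu\|r\|^2.$$

Choose $h$ with $2h\Lambda\le1$ and $h(\omega^m\|A\|^2+\|B\|^2)\le\nu$. For $\gamma,\beta\le h$, it follows from (2.3) and $t\le\omega^m$ that

$$\begin{aligned}W_j(S_{\gamma,\beta}z)&\le W_j(z)+2d_j\beta\Lambda\bigl(V(z)-W_j(z)\bigr)-d_j\beta\nu\|r\|^2\\&\le V(z)-d_{j_1}\beta\nu\|r\|^2.\end{aligned}$$

Take the maximum over $j$ and put $z=z_k-z^*$. Since $\beta_k\ge\varepsilon$ and $\|w_k-z_k\|^2\le h^2(\|A\|^2+\|B\|^2)\|r_k\|^2$, Lemma 2.3(b) applies.

(ii) There are $s<1<t$ with $t/s<L/\ell$, and points $z=(x,y)$, $z'=(x',y')$, such that

$$\|x\|=\|x'\|,\qquad\|y\|=\|y'\|,\qquad q_t(z)>0,\qquad q_s(z')>0.\tag{3.2}$$

Choose $c\in(\ell t,Ls)$. By Lemma 2.2(a), $q_{c/\ell}(z)>0$ and $q_{c/L}(z')>0$.

If $\dim H_1\ge2$, let $E_1$ be a plane containing $x,x'$, and let $J_1$ be a quarter turn in it. Otherwise let $E_1=H_1$ and $J_1=0$. Define $E_2,J_2$ in the same way. By (2.4), $\xi$ has opposite signs at $z$ and $z'$, so at most one of the two spaces is a line. If one is, we change the sign of $z'$ if necessary so that $z$ and $z'$ agree in that component.

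For $(\delta,\delta')$ near $(0,0)$, define

$$(\tilde x,\tilde y)=\Pi S_{\delta,\ell\delta}z,\qquad z''=\Bigl(\frac{\|\tilde x\|}{\|x\|}x',\frac{\|\tilde y\|}{\|y\|}y'\Bigr),\qquad(\bar x,\bar y)=\Pi S_{\delta',L\delta'}z''.$$

The functions $X=\|\bar x\|^2$ and $Y=\|\bar y\|^2$ are smooth. Since $z,z'\in E$, the projection does not affect their first derivatives at the origin. There, (2.2) and (2.4) give

$$\partial_\delta X>0>\partial_\delta Y,\qquad\partial_{\delta'}X<0<\partial_{\delta'}Y,$$

while (2.3) gives

$$\partial_\delta(cX+Y)=2\ell q_{c/\ell}(z)>0,\qquad\partial_{\delta'}(cX+Y)=2Lq_{c/L}(z')>0.$$

By the implicit function theorem, $X/Y$ is constant along a curve through the origin with positive slope. Along this curve, $cX+Y$ increases. Thus there are arbitrarily small $\delta,\delta'>0$ for which $\|\bar x\|=\lambda\|x\|$ and $\|\bar y\|=\lambda\|y\|$ with $\lambda>1$.

There are rotations with $R(\tilde x,\tilde y)=z''$ and $R'(\bar x,\bar y)=\lambda z$. In a one-dimensional component no rotation is needed, because small steps preserve the sign. Consequently,

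$$R'\,\Pi S_{\delta',L\delta'}\,R\,\Pi S_{\delta,\ell\delta}\,z=\lambda z,$$

and Lemma 2.4 completes the proof. □

Next we let each agent use its own quotient from (1.2):

$$\gamma_k\|A^*r_k\|^2\le(1-\sigma)\|r_k\|^2,\qquad\beta_k\|B^*r_k\|^2\le(1-\sigma)\|r_k\|^2.\tag{3.3}$$

**Theorem 3.2** *Let $\sigma\in(0,1)$ and $\Theta_\sigma=(1+\sigma\sin\theta)/(1-\sigma\sin\theta)$.*

(i) *If $L=\ell$ or $L/\ell<\Theta_\sigma^2$, then Algorithm 1.1 converges for every admissible pair whenever (1.4) and (3.3) hold.*

(ii) *Let $\theta\in(0,\pi/2)$ and $L/\ell>\Theta_\sigma^2$. There are matrices $A,B$ with minimal angle $\theta$, an admissible pair, and an unbounded run of Algorithm 1.1 that satisfies (1.4), with equality in (3.3).*

*Proof* (i) Put $c=\sqrt{\ell L}$, $n=\sqrt{L/\ell}$ and $V(z)=c\|x\|^2+\|y\|^2$. Then $t=c\gamma_k/\beta_k\in[1/n,n]$. With $\xi$ evaluated at $z_k-z^*$, (2.2) and (3.3) give

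$$V(w_k-z^*)-V(z_k-z^*)\le\beta_k(1+t)\Bigl(\frac{n-1}{n+1}|\xi|-\sigma\|r_k\|^2\Bigr).$$

Either $n=1$ or $(n-1)/(n+1)<\sigma\sin\theta$. By Lemma 2.2(c), the right side is at most $-\eta\beta_k\|r_k\|^2$ for a fixed $\eta>0$. Also $\beta_k\ge\varepsilon$ and $\|w_k-z_k\|^2\le(1+1/\ell)\beta_k\|r_k\|^2$. Thus Lemma 2.3(b) applies.

(ii) Take unit vectors $e,f\in\mathbb R^2$ at angle $\theta$, and put $p=(1+\sin\theta)/\cos\theta$. For $b_1,b_2>0$, define $A,B:\mathbb R^3\to\mathbb R^2\times\mathbb R^2$ by

$$Ax=(x^{(1)}e,\ x^{(2)}e),\qquad By=(b_1y^{(1)}f,\ b_2y^{(2)}f).$$

Consider two configurations, with arbitrary third coordinates:

$$x=(1,0,*),\ y=(p/b_1,0,*)\qquad\text{and}\qquad x=(0,p,*),\ y=(0,1/b_2,*).$$

Direct calculation gives $\xi=-\|r\|^2/\sin\theta$ in the first and $\xi=\|r\|^2/\sin\theta$ in the second. In both, $A^*r$ and $B^*r$ are nonzero. Choose $b_1,b_2$ so that the stepsizes giving equality in (3.3) have ratios $\ell$ and $L$, respectively.

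By (2.2), the map $S_{\gamma,\beta}$ then changes $(\|x\|^2,\|y\|^2)$ by positive multiples of $(1,-\ell\Theta_\sigma)$ and $(-1,L/\Theta_\sigma)$, respectively. Rescaling a configuration changes its multiple arbitrarily and preserves its stepsizes. Since $L/\Theta_\sigma>\ell\Theta_\sigma$, we can arrange that both entries of the sum of the two changes exceed some $2\eta>0$.

Let $z_k$ alternate between the two rescaled configurations. Starting from large values, choose positive third coordinates so that

$$\|x_{k+1}\|^2=\|u_k\|^2-\eta,\qquad\|y_{k+1}\|^2=\|v_k\|^2-\eta.$$

Along each parity, the third coordinates increase strictly to infinity. The increments of $z_k$ and of the squared norms are bounded. The first coordinate of $u_k$ is nonzero exactly for even $k$, and the second coordinate of $v_k$ exactly for odd $k$. Hence the $u_k$ are distinct, and so are the $v_k$.

Define $Uu_k=(x_{k+1}-ax_k)/(1-a)$, and $U=0$ elsewhere. Then

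$$\|Uu_k\|^2=\|x_{k+1}\|^2+\frac{a}{1-a}\bigl(\|x_{k+1}\|^2-\|x_k\|^2\bigr)+\frac{a}{(1-a)^2}\|x_{k+1}-x_k\|^2.$$

For small $a>0$, this is less than $\|u_k\|^2$ for all $k$. So $U$ is quasi-nonexpansive with $F(U)=\{0\}$. Bounded sets contain only finitely many $u_k$, so $I-U$ is demiclosed at the origin. Define $T$ in the same way. Then $\{z_k\}$ is the required run, with $a_k\equiv a$. □

For $\ell=L=1$, part (i) recovers [5, Theorem 3.1]. Part (ii) shows that the minimum in (1.2) cannot simply be dropped for admissible pairs.

We now evaluate the tolerance. Let $m_A=\inf_{\|x\|=1}\|Ax\|$, and put

$$\chi=\frac{\|A\|\|B\|}{m_Am_B}\in[1,\infty],\qquad\Theta=\frac{1+\sin\theta}{1-\sin\theta},\qquad\mu_0(A,B)=\sup_{Ax\neq0}\frac{\|x\|\,\|B^*Ax\|}{\|Ax\|^2}.$$

If $\theta=\pi/2$, that is, $A^*B=0$, then all $I_t$ are empty and $\kappa(A,B)=\Theta=\infty$.

**Theorem 3.3**

(a) *If $\theta<\pi/2$, then $\kappa(A,B)\ge K(\theta,\chi)$, where*

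$$K(\theta,\chi)=\begin{cases}\infty,&\chi\le\sec^2\theta,\\[1mm] \chi\left(\dfrac{\sqrt\chi-\cos\theta}{\sqrt\chi\cos\theta-1}\right)^2,&\sec^2\theta<\chi<\Theta,\\[2mm] \Theta^2,&\text{otherwise}.\end{cases}$$

*For each $(\theta,\chi)$, some pair attains this bound. Every pair with $\chi=\infty$ attains it.*

(b) *$\kappa(A,B)=\infty$ if and only if $\mu_0(A,B)\mu_0(B,A)\le1$.*

(c) *$\kappa(A,B)>1$ if and only if there are $\alpha,\alpha',C\ge0$ such that, for all $x,y$,*

$$\Bigl|\|Ax\|^2-\|By\|^2-\alpha\|x\|^2+\alpha'\|y\|^2\Bigr|\le C\|Ax-By\|^2.\tag{3.4}$$

*If $H_1,H_2$ are finite-dimensional and $Z=\operatorname{ran}A\cap\operatorname{ran}B$, this holds exactly when $Z=\{0\}$, or when $A,B$ are injective and each of $AA^*$, $BB^*$ acts on $Z$ as a scalar.*

*Proof* (a) Write $c=\cos\theta$, and let $g(p)=p(p-c)/(cp-1)$ for $p>1/c$. The derivative $g'$ has the sign of $cp^2-2p+c$. So $g$ decreases up to $\sqrt\Theta$, increases afterwards, and has infimum $\Theta$. It follows that

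$$K(\theta,\chi)=\inf\{g(p)^2:1/c<p\le\sqrt\chi\}.$$

Moreover, $\log g$ is convex in $\log p$, since its second derivative is $cp[(cp-1)^{-2}-(p-c)^{-2}]\ge0$.

Suppose (3.2) holds with $s<1<t$. Put $p=\|By\|/\|Ax\|$ and $p'=\|Ax'\|/\|By'\|$. Then $p,p'>1$ and $pp'\le\chi$. The inequality $q_t(z)>0$ implies $t(cp-1)>p(p-c)$, so $p>1/c$ and $t>g(p)$. Symmetrically, $p'>1/c$ and $1/s>g(p')$. Therefore

$$t/s>g(p)g(p')\ge g(\sqrt{pp'})^2\ge K(\theta,\chi).$$

For attainment when $\chi<\infty$, let $D=\operatorname{diag}(1,\chi)$ on $\mathbb R^2$, and put $Ax=(Dx,0)$ and $By=(y\cos\theta,y\sin\theta)$. Given $1/c<p\le\sqrt\chi$, choose unit vectors with $\|Dx\|=1$ and $\|Dx'\|=p^2$. With $y=pDx$ and $y'=Dx'/p$, (3.2) holds whenever $t,1/s>g(p)$. Hence $\kappa(A,B)\le K(\theta,\chi)$.

If $\chi=\infty$, we may assume $m_A=0$. Let $t>\Theta$, so that $2\sqrt t<(1+t)c$, and choose $x,y$ making (2.5) positive. For any unit vector $e$, there is $\lambda\in[0,(t+1)\|x\|]$ with $\|x+\lambda e\|=\|tx\|$. If $\|Ae\|$ is small enough, then $q_t(x+\lambda e,\sqrt t\,y)>0$. Thus $I_t\cap I_{1/t}\neq\emptyset$, and $\kappa(A,B)\le t^2$. Let $t\downarrow\Theta$.

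(b) If $A^*B=0$, both factors vanish and $\kappa(A,B)=\infty$. Otherwise both factors are positive. We have $q_t(z)>0$ for some $t>1$ exactly when $\langle Ax,By\rangle>\|Ax\|^2$. Optimizing the directions, and using symmetry, gives

$$\bigcup_{t>1}I_t=\bigl(0,\mu_0(A,B)\bigr),\qquad\bigcup_{s<1}I_s=\bigl(1/\mu_0(B,A),\infty\bigr).$$

The tolerance is infinite exactly when these two sets are disjoint.

(c) Assume (3.4), and choose $t>1$ with $(t+1)/(t-1)\ge C$. By (2.4), $\alpha\rho^2<\alpha'$ for $\rho\in I_t$, and $\alpha\rho^2>\alpha'$ for $\rho\in I_{1/t}$. These intervals are therefore disjoint, and Lemma 2.2(a) gives $\kappa(A,B)\ge t$.

Conversely, let $\kappa(A,B)>1$. If $\theta>0$, Lemma 2.2(c) gives (3.4) with $\alpha=\alpha'=0$. Suppose $\theta=0$, so that $I_\tau\neq\emptyset$ for every $\tau\ne1$. Apply Lemma 2.2(b) with $s=1/t$ and $1<t^2<\kappa(A,B)$. Writing $\Delta=\|x\|^2-\rho^2\|y\|^2$ and $C=(t+1)/(t-1)$, we obtain $\lambda_1,\lambda_2\ge0$ with

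$$\lambda_1\Delta-C\|r\|^2\le\xi\le\lambda_2\Delta+C\|r\|^2.$$

If $\lambda_1>\lambda_2$, then $\Delta$, and hence $\xi$, is bounded above by a multiple of $\|r\|^2$. If $\lambda_1<\lambda_2$, the same is true of $-\Delta$ and $-\xi$. By (2.4), either case makes some $I_\tau$ with $\tau\neq1$ empty. Hence $\lambda_1=\lambda_2$, which gives (3.4).

In finite dimension, a quadratic form is bounded in modulus by a multiple of $\|r\|^2$ exactly when its symmetric operator vanishes on $\{r=0\}$. So (3.4) holds for some $C$ if and only if

$$Ax=By\quad\Longrightarrow\quad A^*Ax=\alpha x,\ \ B^*By=\alpha'y.$$

If $Z=\{0\}$, take $\alpha=\alpha'=0$. Otherwise the implication forces $\alpha,\alpha'>0$. Setting $y=0$ or $x=0$ then shows that $A$ and $B$ are injective. For injective $A,B$, the implication says precisely that $AA^*=\alpha I$ and $BB^*=\alpha'I$ on $Z$. □

**Remark 3.1** If $L/\ell>\Theta^2$, then for every $c>0$ either $c/\ell>\Theta$ or $c/L<1/\Theta$. By (2.3) and Lemma 2.2(c), no single form $c\|x\|^2+\|y\|^2$ is then nonincreasing under all permitted maps $S_{\gamma,\beta}$. This is why the proof of Theorem 3.1 uses a maximum of several forms.

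Finally, we drop (1.4) and prescribe upper bounds on the stepsizes. For $0<\gamma<\|A\|^{-2}$, define

$$\mu_\gamma(A,B)=\sup_{\|e\|=1,\ Ae\neq0}\frac{\gamma\|B^*Ae\|}{1-\|e-\gamma A^*Ae\|}.$$

The function $\gamma\mapsto\|e-\gamma A^*Ae\|$ is convex, equals $1$ at $0$, and lies in $[1-\gamma\|Ae\|^2,1)$ on this range. Hence $\mu_\gamma$ is nondecreasing in $\gamma$, and $\mu_\gamma\ge\mu_0$. Being also a supremum of continuous functions, it is left-continuous.

**Theorem 3.4** *Let $0<\bar\gamma<\|A\|^{-2}$ and $0<\bar\beta<\|B\|^{-2}$. Consider all runs of Algorithm 1.1 with $\gamma_k\le\bar\gamma$ and $\beta_k\le\bar\beta$. The following are equivalent.*

(i) *$\mu_{\bar\gamma}(A,B)\,\mu_{\bar\beta}(B,A)\le1$.*

(ii) *Every run with an admissible pair converges.*

(iii) *Every run with linear firmly nonexpansive $U,T$ is bounded.*

*Proof* (i)⇒(ii). Fix $z^*\in\Gamma$. We first show that $\|x_k-x^*\|$ and $\|y_k-y^*\|$ converge. If $A^*B=0$, both are nonincreasing. Otherwise, Theorem 3.3(a),(b) gives $m_A,m_B>0$.

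In that case put $\mu=\mu_{\bar\gamma}(A,B)$, $X_k=\|x_k-x^*\|$, $Y_k=\mu\|y_k-y^*\|$ and $M_k=\max\{X_k,Y_k\}$. For a unit vector $e$, let $\tau=1-\|e-\gamma_kA^*Ae\|$. Then $\tau\in[\varepsilon m_A^2,\bar\gamma\|A\|^2]\subset(0,1)$, and

$$\langle u_k-x^*,e\rangle\le(1-\tau)X_k+\gamma_k\|B^*Ae\|\|y_k-y^*\|\le(1-\tau)X_k+\tau Y_k.$$

Thus $\|u_k-x^*\|\le M_k-\eta|X_k-Y_k|$ for a fixed $\eta>0$. By (i), the same bound holds for $\mu\|v_k-y^*\|$, after decreasing $\eta$. Therefore

$$M_{k+1}\le M_k-(1-b)\eta|X_k-Y_k|,$$

so $X_k$ and $Y_k$ converge to a common limit.

In both cases, divide (2.6) by $\gamma_k$ and its counterpart by $\beta_k$, and add. The terms containing $\xi$ in (2.2) cancel, leaving

$$\begin{aligned}&(1-b)\bigl(2-\bar\gamma\|A\|^2-\bar\beta\|B\|^2\bigr)\|r_k\|^2+\frac{a(1-b)}{\max\{\bar\gamma,\bar\beta\}}\|\hat z_k-z_k\|^2\\&\qquad\le\frac{\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2}{\gamma_k}+\frac{\|y_k-y^*\|^2-\|y_{k+1}-y^*\|^2}{\beta_k}\to0.\end{aligned}$$

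Lemma 2.3(a) now applies with $V(z)=\|z\|^2$.

(ii)⇒(iii) is immediate.

(iii)⇒(i). Suppose (i) fails, so that $A^*B\ne0$. If $m_Am_B=0$, then $\kappa(A,B)=\Theta^2<\infty$, and Theorem 3.1(ii) contradicts (iii). Assume therefore that $m_A,m_B>0$. By left-continuity, there is $a\in(0,1)$ such that $\gamma=(1-a)\bar\gamma$ and $\beta=(1-a)\bar\beta$ satisfy $\mu_\gamma(A,B)\mu_\beta(B,A)>1$.

Choose a unit vector $e$ whose quotient $\mu$ in the definition of $\mu_\gamma(A,B)$ is close to the supremum. Let $d$ and $f$ be the unit vectors along $e-\gamma A^*Ae$ and $B^*Ae$. Consider

$$\lambda\mapsto\|\lambda(I-\gamma A^*A)d+\gamma A^*Bf\|-\lambda.$$

Pairing with $e$ shows that this function is nonnegative at $\lambda=\mu$. It tends to $-\infty$ because $\|I-\gamma A^*A\|<1$. So it has a zero $\lambda\ge\mu$. The vectors

$$\bar x=\lambda d,\qquad\bar u=\bar x-\gamma A^*(A\bar x-Bf)$$

then both have norm $\lambda$, and both have positive inner product with $e$. Symmetrically, we obtain a unit vector $f'\in H_1$ and vectors $\bar y$ and $\bar v=\bar y+\beta B^*(Af'-B\bar y)$ of equal norm $\lambda'$. We can arrange that $\lambda\lambda'>1$.

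Let $E_1=\operatorname{span}\{\bar x,\bar u,f'\}$. Choose $J_1$ so that the group $e^{\varphi J_1}$ contains an element $Q_1$ taking $\bar u$ to $\bar x$, and an element $Q_1'$ taking $\bar x$ to $\pm\lambda f'$. This is possible in each dimension:

- In dimension three, rotate about the axis of the circle through $\bar x,\bar u,\lambda f'$.
- In dimension two, use all rotations of the plane.
- In dimension one, $\bar u=\bar x$, and $J_1=0$ works.

In the same way, choose $J_2,Q_2,Q_2'$ on $E_2=\operatorname{span}\{\bar y,\bar v,f\}$.

The map $(Q_1,I)\Pi S_{\gamma,0}$ preserves $y$ and is a strict contraction in $x$, with fixed point $\bar x$ when $y=f$. Its powers converge to a linear map $P(x,y)=(Gy,y)$ with $Gf=\bar x$. Likewise, the powers of $(I,Q_2)\Pi S_{0,\beta}$ converge to $P'(x,y)=(x,G'x)$ with $G'f'=\bar y$.

For every $x$, the operator $(I,Q_2')P'(Q_1',I)P$ takes $(x,f)$ to a point with second component $\pm\lambda\lambda'f$. Its spectral radius is therefore greater than $1$. This persists when $P,P'$ are replaced by high finite powers, and then the zero stepsizes by small positive ones. Lemma 2.4 now contradicts (iii). □

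**Remark 3.2** We do not decide the case $1<L/\ell=\kappa(A,B)$. The divergent runs in Theorems 3.1 and 3.4 use stepsizes of very different sizes, as (1.2) permits. Their mappings are not metric projections, so no divergence is claimed for that smaller class.

## 4 Applications

### 4.1 Split feasibility problem

For $H_2=H_3$ and $B=I$, problem (1.1) is the fixed point form of the split feasibility problem: find $x\in F(U)$ with $Ax\in F(T)$. Algorithm 1.1 becomes Algorithm 4.1 of [5] with two stepsizes. Here the tolerance takes only its extreme values.

**Corollary 4.1** *Let $B=I$.*

(a) *If $A$ is a positive multiple of an isometry, Algorithm 1.1 converges for every admissible pair whenever $\sup\gamma_k<\|A\|^{-2}$ and $\sup\beta_k<1$.*

(b) *For every other nonzero $A$, $\kappa(A,I)=1$. Thus, for each $\delta>0$, exponential divergence occurs for some linear firmly nonexpansive $U,T$, with both stepsizes in the interval (1.2) for a suitable $\varepsilon$, and $1\le\beta_k/\gamma_k\le1+\delta$.*

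*Proof* In (a), $\mu_\gamma(A,I)=1/\|A\|$ and $\mu_\beta(I,A)=\|A\|$, so Theorem 3.4 applies.

In (b), the values of $\|Ax\|$ on the unit sphere fill a nondegenerate interval. For $p>1$ close to $1$, choose unit vectors with $\|Ax'\|=p^2\|Ax\|>0$. With $y=pAx$ and $y'=Ax'/p$, (3.2) holds whenever $t,1/s>p$. Hence $\kappa(A,I)\le p^2$, and we let $p\downarrow1$. Finally, apply Theorem 3.1(ii) with $h<(1-\sigma)/\max\{\|A\|^2,1\}$. □

### 4.2 Variational problems via resolvent mappings

Let $M,N$ be maximal monotone operators on $H_1,H_2$, and consider the problem

$$0\in Mx,\qquad0\in Ny,\qquad Ax=By.\tag{4.1}$$

With $U=(I+M)^{-1}$ and $T=(I+N)^{-1}$, (1.3) is the recursion of Algorithm 4.3 of [5], including its second stepsize. By Minty's theorem [19], such resolvents are exactly the everywhere defined firmly nonexpansive mappings. They form an admissible pair when (4.1) is solvable. So Theorems 3.1 and 3.4 are sharp within this class.

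The answer is explicit when $A$ or $B$ is not bounded below, for example when it has a kernel or is compact on an infinite-dimensional space.

**Corollary 4.2** *Suppose that $A$ or $B$ is not bounded below, and let $\Theta=(1+\sin\theta)/(1-\sin\theta)$.*

(a) *If $L/\ell<\Theta^2$, there is $\sigma\in(0,1)$, depending only on $\theta$ and $L/\ell$, such that (1.4) and (3.3) ensure convergence for every solvable problem (4.1).*

(b) *If $L/\ell>\Theta^2$, there is no such $\sigma$.*

*Proof* Since $\Theta_\sigma\to\Theta$ as $\sigma\to1$, Theorem 3.2(i) gives (a). All sufficiently small stepsizes satisfy (3.3), so Theorems 3.1(ii) and 3.3(a) give (b). □

For such operators, ranges at an angle of $30^\circ$ give the threshold $9$. If the ranges share a nonzero vector, the threshold is $1$, and no interval $[\ell,L]$ of positive length is safe for all problems (4.1).

## References

1. Moudafi, A: Alternating CQ-algorithm for convex feasibility and split fixed-point problems. J. Nonlinear Convex Anal. **15**, 809-818 (2014)
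2. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221-239 (1994)
3. Moudafi, A, Al-Shemas, E: Simultaneous iterative methods for split equality problems and applications. Trans. Math. Program. Appl. **1**, 1-11 (2013)
4. López, G, Martín-Márquez, V, Wang, F, Xu, HK: Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Probl. **28**, 085004 (2012)
5. Che, H, Li, M: A simultaneous iterative method for split equality problems of two finite families of strictly pseudononspreading mappings without prior knowledge of operator norms. Fixed Point Theory Appl. **2015**, 1 (2015)
6. Zhao, J: Solving split equality fixed-point problem of quasi-nonexpansive mappings without prior knowledge of operators norms. Optimization **64**, 2619-2630 (2015)
7. Combettes, PL, Vũ, BC: Variable metric quasi-Fejér monotonicity. Nonlinear Anal. **78**, 17-31 (2013)
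8. Suzuki, Y, Ono, S: Learning variable metrics for convergent proximal splitting algorithms. arXiv:2610.22204 (2026)
9. Nedić, A, Olshevsky, A, Shi, W, Uribe, CA: Geometrically convergent distributed optimization with uncoordinated step-sizes. In: Proc. American Control Conference, pp. 3950-3955 (2017)
10. Santamaria, M: Sharp convergence of extended Douglas–Rachford splitting with variable relaxation. arXiv:2611.29137 (2026)
11. Chazan, D, Miranker, W: Chaotic relaxation. Linear Algebra Appl. **2**, 199-222 (1969)
12. El Tarazi, MN: Some convergence results for asynchronous algorithms. Numer. Math. **39**, 325-340 (1982)
13. Molchanov, AP, Pyatnitskiy, YS: Criteria of asymptotic stability of differential and difference inclusions encountered in control theory. Syst. Control Lett. **13**, 59-64 (1989)
14. Goebel, R, Teel, AR, Hu, T, Lin, Z: Conjugate convex Lyapunov functions for dual linear differential inclusions. IEEE Trans. Autom. Control **51**, 661-666 (2006)
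15. Jiang, ZP, Teel, AR, Praly, L: Small-gain theorem for ISS systems and applications. Math. Control Signals Syst. **7**, 95-120 (1994)
16. Dines, LL: On the mapping of quadratic forms. Bull. Am. Math. Soc. **47**, 494-498 (1941)
17. Pólik, I, Terlaky, T: A survey of the S-lemma. SIAM Rev. **49**, 371-418 (2007)
18. Opial, Z: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591-597 (1967)
19. Minty, GJ: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341-346 (1962)
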